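# Sparsity, Size, and Additional Variables in Integer Formulations of Tours and Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the trade-off between three parameters of an integer formulation: the number $s$ of non-zeros per inequality, the number $m$ of inequalities, and the number of additional variables. Fix $\varepsilon\in(0,1)$, and let $3\le s\le n^{1-\varepsilon}$ and $m\ge n^4$. For the Hamiltonian cycles and for the perfect matchings of $K_n$, we prove that the least number of additional continuous variables is $\Theta(n/s+n/\log_n m)$. Integer variables of unbounded range save at most a constant factor if $s\ge\log n$ or if $m$ is polynomial, and at most a factor $O(\log n)$ otherwise. In particular, $\Theta(n)$ additional variables are necessary and sufficient for a 3-sparse formulation of polynomial size. Without additional variables and for $s\ge n-2$, the least size of an $s$-sparse formulation of the traveling salesman problem is $(n^2/s)^{n/2}$, up to a factor $2^{O(n)}$.

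## 1 Introduction

Let $X\subseteq\{0,1\}^N$ be non-empty. A system $Ax+Cy\le b$ with real coefficients is a *formulation* of $X$ with $p$ additional integer variables and $q$ additional continuous variables if

$$X=\{x\in\mathbb Z^N : Ax+Cy\le b\text{ for some }y\in\mathbb Z^p\times\mathbb R^q\}.$$

Its *size* $m$ is the number of inequalities. It is *$s$-sparse* if each row of $(A\;C)$ has at most $s$ non-zeros. One would like $s$, $m$, and $k\coloneqq p+q$ to be small simultaneously, and we ask how far this is possible. Let $\sigma_k(X)$ be the least sparsity of a formulation with at most $k$ additional variables.

Hojny, Lüthen, and Pfetsch [12] treated the two extremes. For the traveling salesman problem (TSP) on $n\ge5$ nodes they found $\sigma_0=n-2$. They also observed that variables for partial sums make any formulation 3-sparse. For the TSP, this spends $\Theta(n^2)$ variables on the degree equations alone. Their paper ends by asking how large sparse formulations have to be.

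Our main result, Theorem 11, describes the range between these extremes for the TSP and for perfect matchings in $K_n$. For fixed $\varepsilon\in(0,1)$, $3\le s\le n^{1-\varepsilon}$, and $m\ge n^4$, the least number of additional continuous variables is

$$\Theta\Big(\frac ns+\frac{n}{\log_n m}\Big).$$

The same holds with general integer variables if $s\ge\log n$ or if $m$ is polynomial. In the remaining cases our bounds for integer variables differ by a factor $O(\log n)$. We also obtain

$$\sigma_k=\Theta\Big(\frac n{k+1}\Big)\qquad\text{for }0\le k\le \frac n{\log n}.$$

The $n$ degree constraints thus behave quite differently from a single one. A single degree constraint already needs $\Omega(n/s)$ continuous variables, yet $O(n/s)$ variables serve all $n$ of them together. For a single constraint, each integer variable can roughly halve the sparsity, yet for the whole system integrality brings almost nothing. The latter follows from a counting bound for arbitrary binary sets, Theorem 3, which restricts neither the size, nor the coefficients, nor the range of the variables. Finally, Theorem 14 answers the size question of [12] for the TSP in its original space, up to a factor $2^{O(n)}$.

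Among earlier results, the formulation of Miller, Tucker, and Zemlin [15] for directed tours has polynomial size and $O(n)$ additional variables, but it keeps the dense degree equations. Kaibel and Weltge [13] showed that the least size without additional variables is $2^{\Theta(n)}$ if sparsity is ignored. Hildebrand et al. [10] and Cevallos et al. [5] bound the number of integer variables in small mixed-integer descriptions of polytopes. Their count covers all integrality constraints, whereas here $x$ is integral at no cost. We borrow from [5] the idea of repeated slicing in flat directions. Emdin et al. [8] determined trade-offs between clause width, size, and *binary* auxiliary variables for encodings of parity.

Our counting bound uses centerpoints. Basu and Oertel [4] proved that mixed-integer centerpoints of depth $2^{-p}/(q+1)$ exist. For uniform measures on convex bodies of large lattice width, better bounds are known [4, 6]. Lemma 2 is a statement of this type for arbitrary finite families. The fractional Helly theorem of Bárány and Matoušek [3] is an earlier instance in which the factor $2^p$ disappears.

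**Assumptions** Logarithms have base 2 unless indicated, and $s\ge1$. We identify binary vectors with their supports. By $r$ we denote the least number of ones of a point in $X$, and by $X^\star$ the set of points of $X$ with exactly $r$ ones. The graph $K_n$ has node set $[n]=\{1,\dots,n\}$, and $x_{jj}\coloneqq0$. Its Hamiltonian cycles (*tours*) form the set $X_T$. For even $n$, its perfect matchings form the set $X_M$.

## 2 Lower Bounds on the Number of Additional Variables

The results of this section only use that each row of $A$ has at most $s$ non-zeros. The matrix $C$ may be dense.

A first bound comes from Helly numbers. If $\bar x\in\{0,1\}^N\setminus X$, the system $Cy\le b-A\bar x$ has no solution in $\mathbb Z^p\times\mathbb R^q$. The same is then true for at most $2^p(q+1)$ of its rows, see [2, 7, 11]. No point of $X$ agrees with $\bar x$ on the supports of these rows, so $\bar x$ can be cut off using only these coordinates. Hence,

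$$\sigma_0(X)\le 2^p(q+1)s.\tag{1}$$

For the TSP with integer variables, this only gives a bound of order $\log(n/s)$ on $k$. In general, the exponential factor cannot be avoided.

**Example 1.** Let $X=\{x\in\{0,1\}^N:\sum_i x_i\ge1\}$. Split $[N]$ into almost equal blocks $I_v$, $v\in\{0,1\}^p$. As in the logarithmic formulations of [17], let $y\in\{0,1\}^p$ select a block:

$$\sum_{i\in I_v}x_i+\sum_{j:\,v_j=0}y_j+\sum_{j:\,v_j=1}(1-y_j)\ge1,\qquad v\in\{0,1\}^p.$$

With box constraints, this is a formulation of sparsity $\lceil N/2^p\rceil+p$.

We will show that such a gain cannot be repeated for many constraints with the same few integer variables. Let $(y_x)_{x\in F}$ be a finite non-empty family of points in $\mathbb R^k$. The *depth* of $\hat y\in\mathbb R^k$ is

$$\min_{c\in\mathbb R^k}\ \frac{|\{x\in F: c^\top y_x\ge c^\top\hat y\}|}{|F|}.$$

We use two classical facts.

* *Centerpoint theorem* [16]. The convex hull of the family contains a point of depth at least $1/(k+1)$.
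* *Flatness theorem* [14]. There is an absolute constant $\gamma$ with the following property. If a non-empty compact convex set $K\subseteq\mathbb R^p$ contains no integer point, then $\max_{z\in K}w^\top z-\min_{z\in K}w^\top z\le\gamma p^2$ for some $w\in\mathbb Z^p\setminus\{0\}$.

For sets $K$ that are not full-dimensional, the second fact follows by passing to a small neighborhood of $K$. Put $\omega(p)\coloneqq3(\gamma p^2+1)$. For a family in $\mathbb Z^p\times\mathbb R^q$, let $\dim F$ be the dimension of the affine hull of its integer parts, i.e., of its projection onto the first $p$ coordinates.

**Lemma 2.** *Let $(y_x)_{x\in F}$ be a finite non-empty family in $\mathbb Z^p\times\mathbb R^q$, and let $k=p+q$. Then*

1. *some point of $\mathbb Z^p\times\mathbb R^q$ has depth at least $\frac1{3(k+1)}$, or*
2. *some $F'\subseteq F$ satisfies $|F'|>|F|/\omega(p)$ and $\dim F'<\dim F$.*

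*Proof.* Let $K\subseteq\mathbb R^k$ be the set of points of depth at least $\alpha\coloneqq\frac1{3(k+1)}$. It is the intersection of all closed halfspaces that contain more than $(1-\alpha)|F|$ members of the family. Thus, $K$ is a compact convex subset of the convex hull of the family. A centerpoint of a subfamily with at least $|F|/3$ members has depth at least $\alpha$ in the whole family. Therefore,

$$K\cap\operatorname{conv}\{y_x:x\in F'\}\neq\varnothing\qquad\text{whenever }F'\subseteq F,\ |F'|\ge|F|/3.\tag{2}$$

Let $H\subseteq\mathbb R^p$ be the affine hull of the integer parts, and let $K'\subseteq H$ be the projection of $K$. It is non-empty by (2). If $K'$ contains an integer point, the first alternative holds. This covers the case $\dim F=0$.

Otherwise, identify $H$ with $\mathbb R^{\dim F}$ by an affine bijection that maps $H\cap\mathbb Z^p$ onto $\mathbb Z^{\dim F}$. The flatness theorem yields a non-constant affine function $f$ on $H$ that is integral on $H\cap\mathbb Z^p$ and satisfies $f(K')=[\ell,u]$ with $u-\ell\le\gamma p^2$.

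By (2), fewer than $|F|/3$ of the integer parts have $f>u$, and fewer than $|F|/3$ have $f<\ell$. So more than $|F|/3$ of them take one of the at most $\gamma p^2+1$ integer values in $[\ell,u]$. Consequently, more than $|F|/\omega(p)$ take the same value, and these lie in a proper affine subspace of $H$. □

The next proof looks for an infeasible point that agrees with most members of a subfamily of $X^\star$ on any $s$ coordinates. Such points play the role of the limits of Håstad, Jukna, and Pudlák [9]. We find the subfamily by the extremal choice familiar from spread set systems [1], with an extra factor for the dimension.

**Theorem 3.** *Suppose that $X$ has an $s$-sparse formulation, of any size, with $k$ additional variables of which $p$ are integer. Then*

$$|X^\star|\le\big(3(k+1)s\big)^r\,\omega(p)^p.$$

*Proof.* For each $x\in X^\star$, fix $y_x\in\mathbb Z^p\times\mathbb R^q$ with $Ax+Cy_x\le b$. Let $\lambda>3(k+1)s$. Consider all pairs $(F,G)$ such that $\varnothing\ne F\subseteq X^\star$ and $G\subseteq[N]$ is contained in every member of $F$. Choose a pair that maximizes

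$$\Phi(F,G)\coloneqq|F|\;\lambda^{|G|}\;\omega(p)^{-\dim F}.$$

We claim that $|G|=r$. Suppose that $|G|<r$, and let $\bar x$ be the incidence vector of $G$. Then $\bar x\notin X$.

Each $e\notin G$ lies in at most $|F|/\lambda$ members of $F$. Otherwise, keeping only these members and adding $e$ to $G$ would increase $\Phi$, since the dimension cannot grow. The second alternative of Lemma 2 would increase $\Phi$ as well. Hence, some $\hat y\in\mathbb Z^p\times\mathbb R^q$ has depth at least $\frac1{3(k+1)}$ in $(y_x)_{x\in F}$.

Because $\bar x\notin X$, the formulation has a row $a^\top x+c^\top y\le\beta$ with $a^\top\bar x+c^\top\hat y>\beta$. The number of members of $F$ that differ from $\bar x$ on the support of $a$ is at most

$$\frac{s|F|}\lambda<\frac{|F|}{3(k+1)}.$$

By the choice of $\hat y$, some $x\in F$ therefore satisfies both $a^\top x=a^\top\bar x$ and $c^\top y_x\ge c^\top\hat y$. Then $(x,y_x)$ violates the row, a contradiction.

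Thus $|G|=r$, so $F=\{G\}$ and $\Phi(F,G)=\lambda^r$. On the other hand, $\Phi(X^\star,\varnothing)\ge|X^\star|\,\omega(p)^{-p}$. Letting $\lambda$ tend to $3(k+1)s$ completes the proof. □

The factor $\omega(p)^p$ is not raised to the power $r$. For $r\ge2$ and $p=O(r/\log r)$, its $r$-th root is bounded, so that

$$(k+1)\,s=\Omega\big(|X^\star|^{1/r}\big).\tag{3}$$

Besides tours and matchings, this applies to the other two families whose sparsity was computed in [12, Lemma 11].

**Example 4.** Consider the colorings with $c>\Delta$ colors of a graph with $n$ nodes and maximum degree $\Delta$, written in assignment variables. Here $r=n$, and greedy coloring gives $|X^\star|\ge(c-\Delta)^n$. Hence, $\sigma_k=\Omega((c-\Delta)/(k+1))$ for $k\le n/\log n$.

Next consider the connected spanning subgraphs of $K_n$. Let $k\ge2$ and $r\coloneqq\lceil k\log k\rceil\le n/2$. Form $r$ disjoint groups of $\lfloor n/(2r)\rfloor$ nodes, and call the remaining nodes the core. Fix to 1 the edges within the core and within each group. Fix to 0 the edges between different groups. What remains is the condition that each group has an edge to the core, for which it has at least $n^2/(8r)$ candidates. Fixing variables does not increase the sparsity, so (3) gives $\sigma_k=\Omega(n^2/(k^2\log k))$.

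We now take the size into account. The following is the usual bounded search tree argument.

**Lemma 5.** *Let $Ax+Cy\le b$ be an $s$-sparse formulation of $X$, let $y\in\mathbb Z^p\times\mathbb R^q$, and let $G\subseteq[N]$ with $|G|\le r$. At most $s^{r-|G|}$ points $x\in X^\star$ contain $G$ and satisfy $Ax+Cy\le b$.*

*Proof.* This is clear for $|G|=r$. If $|G|<r$, the incidence vector of $G$ together with $y$ violates some row. Each point to be counted then contains one of the at most $s$ elements outside $G$ in the support of this row. The claim follows by downward induction on $|G|$. □

**Theorem 6.** *Suppose that $X$ has an $s$-sparse formulation of size $m$ with $k$ additional variables of either type. Let $\lambda>s$ and $\theta\coloneqq\log(s+1)/\log(\lambda/s)$. Then*

$$|X^\star|\le2\,\lambda^r\,(2m)^{(1+\theta)k}.$$

*Proof.* For $G\subseteq[N]$, let $X_G$ be the set of members of $X^\star$ that contain $G$. Choose $G$ maximizing $|X_G|\lambda^{|G|}$. Then $|X^\star|\le\lambda^{|G|}|X_G|$. Moreover, any set $T$ disjoint from $G$ is contained in at most a fraction $\lambda^{-|T|}$ of the members of $X_G$.

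Let $t\coloneqq\lfloor\log(2m)/\log(\lambda/s)\rfloor$, and let $a$ be a row of $A$. The fraction of members of $X_G$ with more than $t$ elements in $\operatorname{supp}(a)\setminus G$ is at most $(s/\lambda)^{t+1}<1/(2m)$. Discard these members for every row. The remaining set $X'$ satisfies $|X'|\ge|X_G|/2$.

On $X'$, each function $a^\top x$ takes at most $(s+1)^t\le(2m)^\theta$ values. Thus, the systems $Cy\le b-Ax$, $x\in X'$, contain $h\le m(2m)^\theta$ distinct inequalities in total. Classify the points of $\mathbb R^k$ according to which of these inequalities they satisfy. By the standard bound for arrangements of halfspaces, the number of classes is at most

$$\sum_{i=0}^k\binom hi\le(h+1)^k\le(2m)^{(1+\theta)k}.$$

Fix a feasible $y_x\in\mathbb Z^p\times\mathbb R^q$ for each $x\in X'$. If $y_x$ and $y_{x'}$ lie in the same class, then $(x',y_x)$ is feasible as well. By Lemma 5, each class accounts for at most $s^{r-|G|}\le\lambda^{r-|G|}$ members of $X'$. Combining this with $|X^\star|\le2\lambda^{|G|}|X'|$ proves the theorem. □

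## 3 Sparsification by Few Continuous Variables

Let $d=2$ for tours and $d=1$ for perfect matchings. Upper bounds on the degrees are expressed by the 3-sparse *star inequalities*

$$\sum_{e\in D}x_e\le d\qquad\text{for all sets }D\text{ of }d+1\text{ edges with a common node}.\tag{4}$$

These and the box constraints belong to all formulations of this section. The difficulty lies in the lower bounds on the degrees. We superimpose all of them in the same variables, using a different scale for each node.

Let $B\coloneqq5n$. For $i,t\in[n]$ define

$$\pi(t)\coloneqq(B^t,B^{2t}),\qquad\Psi_i(\xi,\eta)\coloneqq B^{-2i}\eta-2B^{-i}\xi,\qquad\psi_i(t)\coloneqq\Psi_i(\pi(t)).$$

The map $\Psi_i$ is linear, and $\psi_i(t)=\rho^2-2\rho$ for $\rho=B^{t-i}$. Hence,

$$-\tfrac2B\le\psi_i(t)<0\ \text{ for }t<i,\qquad\psi_i(i)=-1,\qquad0<\psi_i(i+1)<\psi_i(i+2)<\cdots.\tag{5}$$

Given a partition $\mathcal J$ of $[n]$, introduce $z_J\in\mathbb R^2$ for each $J\in\mathcal J$, and consider

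$$\sum_{J\in\mathcal J}z_J=d\sum_{t=1}^n\pi(t),\tag{6}$$

$$\Psi_i(z_J)\ge\sum_{j\in J}\Big(\sum_{t>i}\psi_i(t)\,x_{tj}-x_{ij}-\frac4B\Big),\qquad i\in[n],\ J\in\mathcal J.\tag{7}$$

**Lemma 7.** *Let $x$ be a subgraph of $K_n$ of maximum degree at most $d\in\{1,2\}$. Then (6) and (7) have a common solution if and only if $x$ is $d$-regular. In this case, $z_J=\sum_{j\in J}\sum_tx_{tj}\,\pi(t)$ is a solution.*

*Proof.* Let $x$ be $d$-regular and choose $z_J$ as stated. Each $\pi(t)$ occurs $d$ times in $\sum_Jz_J$, which gives (6). Furthermore, $\Psi_i(z_J)=\sum_{j\in J}\sum_t\psi_i(t)x_{tj}$. For each $j$, at most two terms with $t<i$ are non-zero, so (5) gives (7).

Conversely, suppose that there is a solution although $x$ is not $d$-regular. Let $i$ be the largest node of degree less than $d$. Sum (7) for this $i$ over all $J$. Since all nodes $t>i$ have degree $d$, equation (6) yields

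$$d\sum_{t=1}^n\psi_i(t)\ \ge\ d\sum_{t>i}\psi_i(t)-\deg(i)-\frac45.$$

By (5), the left-hand side is at most $d\sum_{t>i}\psi_i(t)-d$. Thus $\deg(i)\ge d-\frac45$, a contradiction. □

Inequality (7) is still dense. However, the terms with $t>i$ are non-negative, and few of them are non-zero at any one point. We will exploit this after dealing with subtours.

**Lemma 8.** *For each $L\in[n]$, there is an $(L+4)$-sparse system of $O(n^{L+3})$ inequalities in $x$ and at most $2\lceil n/L\rceil+2$ continuous variables with the following property. For a 2-regular subgraph $x$ of $K_n$, the system is solvable if and only if $x$ is a tour.*

*Proof.* A 2-regular graph $x$ defines a walk $v_0,v_1,\dots$ as follows. We start at $v_0=1$, take the smaller neighbor of node 1 as $v_1$, and let $v_{\tau+1}$ be the neighbor of $v_\tau$ other than $v_{\tau-1}$. The graph is a tour if and only if $v_\tau\ne1$ for $2\le\tau\le n-1$.

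Choose times $0=\tau_0<\dots<\tau_\nu=n-2$ with gaps at most $L$ and $\nu\le\lceil n/L\rceil$. Write $\alpha_h\coloneqq(v_{\tau_h},v_{\tau_h+1})$. Assign distinct codes $\langle\alpha\rangle\in[n^2]$ to the ordered pairs $\alpha$ of nodes. For $h=0,\dots,\nu$, introduce $w_h\in\mathbb R^2$ with intended value $(\langle\alpha_h\rangle,\langle\alpha_h\rangle^2)$. Define the affine functions

$$T_\alpha(\xi,\eta)\coloneqq\eta-2\langle\alpha\rangle\xi+\langle\alpha\rangle^2.$$

At the intended value, $T_\alpha(w_h)=(\langle\alpha\rangle-\langle\alpha_h\rangle)^2$. This is an integer between $0$ and $n^4$, and it vanishes only for $\alpha=\alpha_h$.

For $h<\nu$, let $\ell\coloneqq\tau_{h+1}-\tau_h$. For every walk $P=(u_0,\dots,u_{\ell+1})$ in $K_n$ with $u_{i+1}\ne u_{i-1}$ for all $i\in[\ell]$, put

$$D_{h,P}\coloneqq T_{(u_0,u_1)}(w_h)+\sum_{i=1}^{\ell}(1-x_{u_iu_{i+1}}).$$

The system consists of

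$$T_{(1,t)}(w_0)\le n^4(2-x_{1t}-x_{1t'})\qquad\text{for }1<t<t'\le n,\tag{8}$$

$$T_{(u_\ell,u_{\ell+1})}(w_{h+1})\le n^4D_{h,P}\qquad\text{for all }h,P,\tag{9}$$

$$D_{h,P}\ge1\qquad\text{for all }h,P\text{ with }1\in\{u_2,\dots,u_{\ell+1}\}.\tag{10}$$

It has the stated size and sparsity.

Let $P_h\coloneqq(v_{\tau_h},\dots,v_{\tau_{h+1}+1})$. If $x$ is a tour and the $w_h$ take their intended values, then $D_{h,P}$ is a non-negative integer that vanishes only for $P=P_h$. Thus (8)–(10) hold.

Conversely, let $x$ be 2-regular and let the system be satisfied. Inequality (8) gives $T_{\alpha_0}(w_0)\le0$. If $T_{\alpha_h}(w_h)\le0$, then $D_{h,P_h}\le0$, and (9) gives $T_{\alpha_{h+1}}(w_{h+1})\le0$. So $D_{h,P_h}\le0$ for all $h<\nu$. By (10), none of $v_2,\dots,v_{n-1}$ equals 1. □

**Proposition 9.** *For each $L\in[n]$, the sets $X_T$ and $X_M$ have $(3L+2)$-sparse formulations of size $O(n^{2L+2})$ with at most $14n/L$ additional variables, all continuous. The coefficients have $O(n\log n)$ bits, and the formulations can be separated in polynomial time, uniformly in $L$.*

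*Proof.* Let $\mathcal J$ consist of $\lceil n/L\rceil$ blocks of at most $L$ nodes. Make (6) 3-sparse by introducing at most $2\lceil n/L\rceil$ partial sums, as in [12, Proposition 16]. Replace (7) by the inequalities

$$\Psi_i(z_J)\ge\sum_{j\in J}\Big(\sum_{t\in R_j}\psi_i(t)\,x_{tj}-x_{ij}-\frac4B\Big)\tag{11}$$

for all choices of sets $R_j\subseteq\{i+1,\dots,n\}$ with $|R_j|\le2$, $j\in J$.

For $x\ge0$, these follow from (7) by (5). For binary $x$ satisfying (4), they also imply (7): take as $R_j$ the neighbors of $j$ larger than $i$. There are at most $n^{2L+2}$ inequalities (11), each with at most $3L+2$ non-zeros. By Lemma 7, we obtain a formulation of the $d$-regular subgraphs. For tours, add the system of Lemma 8, noting that $L+4\le3L+2$ and $L+3\le2L+2$. The number of additional variables is at most $6\lceil n/L\rceil+2\le14n/L$.

For separation, first check all inequalities other than (9)–(11), of which there are polynomially many. For given $i$ and $J$, a most violated inequality (11) is found by selecting, for each $j$, up to two largest values $\psi_i(t)x_{tj}$ with $t>i$. For (9) and (10), fix $h$ and the first and last pair of $P$. It remains to minimize $\sum_i(1-x_{u_iu_{i+1}})$. This is done by dynamic programming, where a state consists of the number of steps, the current pair of nodes, and a flag recording a visit to node 1. □

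For $L=1$ the sparsity is 5. A constant number of further variables per node reduces it to 3.

**Proposition 10.** *For large $n$, the sets $X_T$ and $X_M$ have 3-sparse formulations of size at most $n^4$ with $O(n)$ additional variables, all continuous.*

*Proof.* We assign intended values to the additional variables for each feasible $x$. Suppose that an implication "if $x_e=1$ for all $e\in S$, then $g(y)\ge0$", with $g$ affine, holds for these values. Then it can be imposed by the inequality $g(y)\ge-M\sum_{e\in S}(1-x_e)$, which the intended values satisfy for large $M$.

Let $\mathcal J$ consist of singletons, and write $z_j$ for $z_{\{j\}}$, with intended value as in Lemma 7. Impose (4), the 3-sparse version of (6), and

$$\Psi_i(z_j)\ge-x_{ij}-4/B,\qquad i,j\in[n].\tag{12}$$

Inequality (12) gives (7) whenever $j$ has no neighbor larger than $i$. For matchings, we add, coordinate by coordinate, that $x_{tj}=1$ implies $z_j=\pi(t)$. Then (7) holds for all nodes, and Lemma 7 completes this case.

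For tours, introduce variables $t_j^-,t_j^+$, intended to be the smaller and the larger neighbor of $j$. Also introduce $z_j^\pm\in\mathbb R^2$ with intended values $\pi(t_j^\pm)$. Impose $z_j=z_j^-+z_j^+$ and the following conditions.

* (a) If $x_{tj}=x_{t'j}=1$ with $t<t'$, then $t_j^-=t$, $t_j^+=t'$, $z_j^-=\pi(t)$, and $z_j^+=\pi(t')$. Each scalar equation is imposed separately.
* (b) $\Psi_i(z_j^-)\ge-x_{ij}-4/B$ for all $i$.
* (c) If $x_{tj}=1$ and $t>i$, then $\Psi_i(z_j^+)\ge\psi_i(t)$.

These conditions are 3-sparse, and by (5) they hold for the intended values. They imply (7) in the two cases left open by (12). If $j$ has degree 2, this follows from (a). If $j$ has a single neighbor $t>i$, it follows by adding (b) and (c). By Lemma 7, every feasible binary $x$ is 2-regular. By (a), the values $t_j^\pm$ are then the neighbors of $j$.

Subtours are excluded by node potentials, in the spirit of [15]. Introduce $f_j$ with intended value $\tau(n-\tau)$, where $\tau$ is the distance from node 1 to $j$ along the tour. For $j\ne1$, twice this value exceeds the sum of the values at the two neighbors by exactly 2. Introduce also $g_j^\pm$ with intended values $f_{t_j^\pm}\pm n^2t_j^\pm$, and impose the following.

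* (d) If $x_{tj}=1$, then $g_j^+\ge f_t+n^2t$ and $g_j^-\ge f_t-n^2t$.
* (e) $2f_j\ge g_j^++g_j^--n^2(t_j^+-t_j^-)+2$ for $j\ne1$.

Condition (d) is 3-sparse. It holds for the intended values because these satisfy $0\le f_t\le n^2$. Condition (e) holds for them with equality, and two partial sums per node make it 3-sparse.

Together, (d) and (e) give $2f_j\ge f_{t_j^-}+f_{t_j^+}+2$ for $j\ne1$. Summing over a cycle that avoids node 1 yields a contradiction. So every feasible binary $x$ is a tour. There are at most $n^4/6$ star inequalities and $O(n^3)$ others. □

## 4 Characterization of the Trade-Off

Let $k_{\mathrm{mi}}(X,s,m)$ be the least number of additional variables in an $s$-sparse formulation of $X$ of size at most $m$. Define $k_{\mathrm c}(X,s,m)$ in the same way, but with continuous additional variables only. We allow $m=\infty$, in which case $n/\log_nm$ is read as 0.

**Theorem 11.** *Fix $\varepsilon\in(0,1)$, and let $X\in\{X_T,X_M\}$. For all sufficiently large $n$, all integers $s$ with $3\le s\le n^{1-\varepsilon}$, and all $m\ge n^4$,*

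$$k_{\mathrm c}(X,s,m)=\Theta\Big(\frac ns+\frac n{\log_nm}\Big)$$

*and*

$$k_{\mathrm c}(X,s,m)\ \ge\ k_{\mathrm{mi}}(X,s,m)=\Omega\Big(\frac n{s+\log n}+\frac n{\log_nm}\Big).$$

*The constants depend only on $\varepsilon$. In particular, $k_{\mathrm{mi}}$ and $k_{\mathrm c}$ have the same order if $s\ge\log n$ or $\log_nm=O(s)$.*

*Proof.* For the upper bound, let $\mu\coloneqq\min\{s,\log_nm\}$. If $\mu<5$, use Proposition 10. Otherwise, use Proposition 9 with $L=\lfloor\mu/5\rfloor$. The sparsity is then at most $5L\le s$, and for large $n$ the size is at most $n^{2L+3}\le n^{5L}\le m$. In both cases there are $O(n/\mu)$ additional variables.

For the lower bounds, note that $X^\star=X$. For tours, $r=n$ and $|X|=(n-1)!/2$. For matchings, $r=n/2$ and $|X|=(n-1)(n-3)\cdots1$. By Stirling's formula, both cases satisfy $r\ge n/2$ and $|X|\ge(n/3)^r$ for large $n$.

Consider an $s$-sparse formulation with $k$ additional variables, $p$ of them integer. Theorem 3 gives

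$$(k+1)\,s\ge\frac n9\,\omega(p)^{-2p/n}.\tag{13}$$

If $p\le n/\log n$, then $\omega(p)^{2p/n}\le\omega(n)^{2/\log n}=O(1)$. Since $n/s\ge n^\varepsilon$, we get $k=\Omega(n/s)$. This includes the continuous case $p=0$. If $p>n/\log n$, then also $k>n/\log n$. In either case, $k=\Omega(n/(s+\log n))$.

Finally, suppose that the size is at most $m<\infty$. Apply Theorem 6 with $\lambda=n^{1-\varepsilon/2}$. Then $\lambda/s\ge n^{\varepsilon/2}$, so $1+\theta\le3/\varepsilon$. Taking logarithms gives

$$\frac{3k}\varepsilon\log(2m)\ \ge\ r\Big(\frac\varepsilon2\log n-\log3\Big)-1\ \ge\ \frac\varepsilon8\,n\log n$$

for large $n$. Hence, $k=\Omega(n/\log_nm)$. □

**Corollary 12.** *Let $X\in\{X_T,X_M\}$, and fix $\varepsilon\in(0,1)$ and $c\ge4$.*

1. *For $0\le k\le n/\log n$, we have $\sigma_k(X)=\Theta(n/(k+1))$. If only continuous additional variables are allowed, the least sparsity has this order for all $0\le k\le n$.*
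2. *For $3\le s\le n^{1-\varepsilon}$, both $k_{\mathrm c}(X,s,n^c)$ and $k_{\mathrm{mi}}(X,s,n^c)$ are $\Theta(n)$.*
3. *For $s\le n^{1-\varepsilon}$, an $s$-sparse formulation of any size whose additional variables are all binary has $\Omega(n\log n)$ of them.*

*Proof.* Inequality (13) holds for every $s$ and gives the lower bounds of the first part. For $k\ge14$, the upper bound is Proposition 9 with $L=\lceil14n/k\rceil$. For smaller $k$, use $\sigma_0(X)\le n-1$ from [12]. The second part is a special case of Theorem 11. For the third part, Lemma 5 with $G=\varnothing$ gives $(n/3)^r\le|X|\le2^ks^r$. □

Thus, at polynomial size, allowing $n^{1-\varepsilon}$ non-zeros per row instead of three saves only a constant factor in the number of variables.

**Remark 13.** The first part of Corollary 12 holds for every $X\subseteq X_T$ that contains at least a fraction $2^{-O(n)}$ of all tours, whatever side constraints define it. The lower bound is (3). For the upper bound, let $\alpha_h$ in Lemma 8 be the entire sequence $(v_0,\dots,v_{\tau_h+1})$. Use codes in $[n^n]$, replace the factor $n^4$ by $n^{2n}$, and state (9) and (10) for each such sequence and each continuation. Then $T_{\alpha_\nu}(w_\nu)\le0$ follows as before, and an unwanted tour with sequence $\alpha$ is excluded by $T_\alpha(w_\nu)\ge1$. For $k<14$, exclude each unwanted tour by an inequality on its $n$ edges.

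## 5 Size of Sparse Formulations in the Original Space

Without additional variables, $X_T$ requires $s\ge n-2$ by [12, Theorem 10]. In this range, the least size can be determined up to a factor $2^{O(n)}$.

**Theorem 14.** *Let $n\ge6$ and $n-2\le s\le\binom n2$. The least size $m$ of an $s$-sparse formulation of $X_T$ without additional variables satisfies*

$$2^{-O(n)}\Big(\frac{n^2}s\Big)^{n/2}\le m\le2^{O(n)}\Big(\frac{n^2}s\Big)^{n/2}.$$

*In particular, the least size of a sparsest such formulation is $n^{(1/2+o(1))n}$.*

*Proof.* For the upper bound, take the box constraints and (4). For each node, also require that any $n-2$ of its edges have sum at least 1. These $O(n^4)$ inequalities describe the 2-regular subgraphs. It remains to exclude cycles of length at most $n/2$.

Fix a node set $S$ with $3\le\ell\coloneqq|S|\le n/2$. For any set $H$ of edges within $S$, the inequality $\sum_{e\in H}x_e\le\ell-1$ is valid for $X_T$. It excludes all cycles in $H$ with node set $S$. If $\binom\ell2\le s$, one such inequality suffices. Otherwise, choose $H$ uniformly at random among the sets of $s$ edges within $S$. Since $s-\ell\ge s/8$ and $\binom\ell2\le n^2/8$, a given cycle with node set $S$ lies in $H$ with probability at least

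$$\bigg(\frac{s-\ell}{\binom\ell2}\bigg)^{\ell}\ge\Big(\frac s{n^2}\Big)^{n/2}\eqqcolon\rho.$$

There are fewer than $n^n$ such cycles. Hence, $\lceil n\ln n/\rho\rceil$ independent choices of $H$ cover all of them with positive probability. Summing over at most $2^n$ sets $S$ gives the upper bound.

For the lower bound, we may assume $s\le n^2/100$, as the claim is trivial otherwise. Let $Y$ be the set of unions of two node-disjoint cycles of lengths $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Then $|Y|\ge n!/(2n^2)=2^{-O(n)}n^n$. Consider an inequality that is valid for $X_T$, has support $H$ with $|H|\le s$, and is violated by some $\bar x\in Y$.

Orient the two cycles of $\bar x$, and let $a_1$ and $a_2$ be their numbers of edges outside $H$. Take such an edge $(u,u')$ from the first cycle and such an edge $(v,v')$ from the second. Replacing them by $uv'$ and $vu'$ produces a tour. This tour must differ from $\bar x$ on $H$, so $H$ contains $uv'$ or $vu'$. Each edge of $H$ arises in this way from at most two choices. Therefore $a_1a_2\le2s$, and $\bar x$ has at least

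$$t\coloneqq\lfloor n/2\rfloor-\lfloor\sqrt{2s}\rfloor$$

edges in $H$. Note that $n/4\le t\le n/2$. The number of points of $Y$ that violate the inequality is consequently at most

$$\binom st\binom{\binom n2}{n-t}\le\Big(\frac{4es}n\Big)^t(en)^{n-t}\le(4e)^n\,n^n\Big(\frac s{n^2}\Big)^t.$$

Every point of $Y$ must be cut off, so $m\ge2^{-O(n)}(n^2/s)^t$. Finally, $(n/2-t)\log(n^2/s)=O(n)$, because $\sqrt s\,\log(n/\sqrt s)=O(n)$. □

**Remark 15.** In [12], the number of non-trivial inequalities of a sparsest formulation is bounded by the number of maximal faces of the cube that avoid $X$, and the tightness of this bound is left open. For the TSP it is far from tight. Fixing the edges of any cycle of length $n-1$ to 1 defines such a face, so there are at least $n^{(1-o(1))n}$ of them.

These faces have codimension $n-1>\sigma_0(X_T)$. The characterization in [12, Theorem 8] should therefore be read pointwise: $\sigma_0(X)$ is the maximum, over all infeasible binary points, of the least codimension of an infeasible face containing the point. This is the form in which it is applied to the TSP there.

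## 6 Conclusion and Outlook

For tours and perfect matchings, with $3\le s\le n^{1-\varepsilon}$ and $m\ge n^4$, we determined the number of additional continuous variables up to a constant factor. General integer variables do not change its order if $s\ge\log n$ or $\log_nm=O(s)$.

For smaller $s$ and larger $m$, a factor $O(\log n)$ remains open. It would disappear if $\omega(p)^p$ in Theorem 3 could be replaced by $2^{O(p)}$. We have also not determined the trade-off between size and additional variables for $s>n^{1-\varepsilon}$. Finally, our formulations use exponentially large coefficients, and we make no claim about the strength of their linear relaxations. It would be interesting to know whether $O(n)$ continuous variables still suffice for constant sparsity when the coefficients are integers bounded by a polynomial in $n$.
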